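\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{No Loser-Independent Extension of Sequential Phragm\'en\\
Is Constant-Stable for Ranked or Additive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Wang~[arXiv~2026] showed that sequential Phragm\'en is $2$-stable under approval preferences, and asked for a simple rule that beats the factor $6.24$ known for general monotone preferences.
Here a committee of size $k$ is $\lambda$-stable if no nonempty set $T$ of candidates is strictly preferred to it by $\lambda n|T|/k$ or more of the $n$ voters.
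We prove that no deterministic rule can do this while keeping a basic property of sequential Phragm\'en: the withdrawal of losers does not change the committee.
For all $n>k$, every such rule for ranked ballots has an election with $k+1$ candidates whose only loser is ranked first by at least $n-k$ voters.
Its stability factor is therefore $k$, that of an arbitrary committee, and the same holds for additive utilities with unrestricted scores.
For bounded utilities we determine the best factor among rules that maximize a fixed objective of the ballots restricted to the committee, a class that contains sequential Phragm\'en.
It is $\Theta(\min\{k,\log\log U\})$ for additive scores in $\{0,\ldots,U\}$ and $\Theta(\min\{k,\log L\})$ for monotone utilities with values in $\{0,\ldots,L\}$.
The latter is $(1+o(1))\ln L$ when $L$ and $k/\ln L$ tend to infinity.
Sequential rules attain these bounds.
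\end{abstract}

\section{Introduction}

Core stability asks that no group of voters can use its proportional share of the seats to obtain candidates that all its members prefer to the elected committee~\cite{aziz2017}.
The requirement makes sense for any monotone preferences over sets of candidates, but in this generality it cannot always be met.
One therefore allows only groups that are $\lambda$ times larger than their share requires to object, and looks for a small $\lambda$.

Constant factors are possible for all monotone preferences.
Jiang, Munagala, and Wang~\cite{jiang2020} obtained the factor $32$ and showed that no factor below $2$ is possible.
Song and Nguyen~\cite{song2026} lowered the upper bound to $6.24$.
Both results round a lottery or an equilibrium computed on the whole candidate set.
For approval preferences much simpler procedures suffice.
Lin and Wang~\cite{linwang} proved that sequential Phragm\'en, which greedily adds one candidate at a time, has factor exactly $2$.
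Becker, Greger, and Peters~\cite{becker2026} reached the exact core by maximizing an objective function over committees.
Lin and Wang close by asking for a simple rule that improves on $6.24$ for monotone preferences, and they note that Phragm\'en's rule would first have to be generalized.

We show how far such a generalization can go.
With ties broken in a fixed order, sequential Phragm\'en has three properties, each of which implies the next.
It is \emph{sequential}: it rates a candidate using only the ballots on that candidate and on the earlier winners.
It is \emph{maximizing}: its output is the best committee in a fixed order that sees only the ballots restricted to the committee.
It is \emph{independent of losers}: its output does not change when unelected candidates withdraw.

Our first result is that even the weakest of these properties is incompatible with every nontrivial stability guarantee for ranked ballots, and for additive utilities with unrestricted scores.
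A deterministic rule that is independent of losers must sometimes reject a candidate whom all but $k$ voters prefer to the entire committee.
This happens in an election with only one loser.
Thus the lower bound rises from $2$ to $k$, and for ranked ballots no such rule protects more voters in the worst case than $k$ dictators choosing in turn.

Our second result measures how quickly stability is lost as ballots become more expressive.
The table gives the best possible factors, with the lower bounds holding for all maximizing rules and the upper bounds attained by sequential ones.
\begin{center}
\begin{tabular}{ll}
\hline
Preferences & Best stability factor\\
\hline
Additive, scores in $\{0,\ldots,U\}$ & $\Theta(\min\{k,\log\log U\})$\\
Monotone, utilities in $\{0,\ldots,L\}$ & $\Theta(\min\{k,\log L\})$\\
\quad as $L\to\infty$ and $k/\ln L\to\infty$ & $(1+o(1))\ln L$\\
Ranked, or additive with unrestricted scores & $k$\\
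\hline
\end{tabular}
\end{center}
The rule for scores repeats Phragm\'en's method with truncated scores and runs in polynomial time.

\paragraph{Our Technique.}
For the first result, the candidates are all the ways of dividing a fixed number of points among the voters.
By Ramsey's theorem we may assume that the rule looks only at the order of each voter's values.
If the committee gave many points to $k+1$ voters, linear algebra would let us perturb it in two opposite directions.
The two resulting comparisons look identical to the rule, yet independence of losers requires opposite answers.
Hence at most $k$ voters receive many points, and all the others prefer the equal division.

For the second lower bound, we repeatedly challenge the current committee with a candidate that is one level better for a fraction of the voters.
A maximizing rule cannot accept challengers forever.
Since it retains only $k$ of them, some voters keep falling back to level zero, and few ever reach the top level.
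In the matching rules, each voter searches for the utility level at which she should spend her money.

Several of these tools are borrowed.
Ramsey's theorem is a standard route to order invariance~\cite{yao1981}, and our challenge process resembles the game behind bounded time-stamps~\cite{israeli1993}.
The upper bounds use multiplicative weights~\cite{littlestone1994} and the idea of binary search with errors~\cite{rivest1980}.
Lemma~\ref{lem:epoch} adapts the squared-gap argument of Lin and Wang~\cite{linwang}, and the repetition in Theorem~\ref{thm:levels} follows the iterative scheme of~\cite{jiang2020}.

\paragraph{Additional Related Work.}
Independence of losers is a familiar axiom in approval-based committee voting~\cite{donglederer2023,dongpeters2026}.
For $k=1$, our first result is a form of the Arrovian impossibility for candidate withdrawal of Dutta, Jackson, and Le Breton~\cite{dutta2001}.
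Fey~\cite{fey2014} proved an Arrow-type theorem for committees in a different model, where each voter names $k$ candidates.
The closest limitation on sequential rules that we know is due to Baharav, de Raaij, and Totschnig~\cite{baharav2026}.
They show that sequential rules with bounded lookahead fail proportional justified representation when projects have costs.
Our bounds need no costs, exclude approximations as well, and cover rules that are not sequential.

For additive utilities, Skowron~\cite{skowron2026core} maximizes an entropy objective to obtain the core up to an additive error in utility.
Our results show that no maximizing rule can replace this error by a constant factor in group size.
He has also proposed Phragm\'en-like rules in which a voter's bid depends on the other available candidates~\cite{skowron2026general}; we do not analyze those.

\section{Model}

There are $n$ voters $\mathcal N=\{1,\ldots,n\}$ and $k\ge1$ seats.
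Candidates are named by positive integers.
An election $E$ has a finite set $\mathcal C$ of at least $k$ candidates and a monotone preference over subsets of $\mathcal C$ for each voter.
For $D\subseteq\mathcal C$, we write $E|_D$ for the election with all ballots restricted to $D$.
We consider the following domains.
\begin{itemize}
\item In a \emph{ranked} election, each voter reports a strict ranking of the candidates and compares sets by their best members.
\item In an \emph{additive} election, voter $i$ reports integer scores $u_i(c)\ge0$ and has utility $u_i(D)=\sum_{c\in D}u_i(c)$.
It is a \emph{$U$-score} election if all scores are at most $U$.
Approval elections are the case $U=1$.
\item In an \emph{$L$-level} election, voter $i$ reports a monotone function $u_i:2^{\mathcal C}\to\{0,\ldots,L\}$ with $u_i(\varnothing)=0$.
It is \emph{unit-demand} if $u_i(D)=\max_{c\in D}u_i(c)$ for all $i$ and all nonempty $D$.
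\end{itemize}

\begin{definition}[Approximate Stability]
A set $W\subseteq\mathcal C$ of size $k$ is \emph{$\lambda$-stable} if, for each nonempty $T\subseteq\mathcal C$, fewer than $\lambda n|T|/k$ voters strictly prefer $T$ to $W$.
\end{definition}

A \emph{rule} $f$ maps each election in its domain to one committee of size $k$.
Rules are thus deterministic, but they need not be anonymous, neutral, or efficiently computable.
The \emph{stability factor} of $f$ is the infimum of those $\lambda$ for which $f$ returns a $\lambda$-stable committee in every election, with any number of voters.
It never exceeds $k$, because every committee is $\lambda$-stable for all $\lambda>k$.

\section{Three classes of rules}

We now formalize the three properties of sequential Phragm\'en.

\begin{definition}
A rule $f$ is \emph{independent of losers} if $f(E|_D)=f(E)$ whenever $f(E)\subseteq D\subseteq\mathcal C$.
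It is \emph{maximizing} if, for each $n$, there is a linear order on the elections with exactly $k$ candidates such that $f(E)$ is always the committee $W$ for which $E|_W$ is highest.
\end{definition}

Any objective that is computed from $E|_W$ defines a maximizing rule, once ties are broken by a fixed order on committees.
Thiele methods and the harmonic entropy objective of~\cite{becker2026} are examples.

\begin{definition}
Let $W$ be the set elected so far.
A \emph{move} either passes or elects a nonempty set $B$ of further candidates.
Its \emph{record} is the word ``pass'' in the first case, and $B$ together with the ballots restricted to $W\cup B$ in the second.
A rule is \emph{sequential} if $n$, $k$, and the records of the earlier moves determine a linear priority order on all conceivable next records, and the rule always makes the available move of highest priority.
It must reach exactly $k$ winners after finitely many moves, and it then stops.
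\end{definition}

Sequential Phragm\'en gives priority to single candidates, ordered by funding height and then by name.

\begin{lemma}\label{lem:classes}
Every sequential rule is maximizing, and every maximizing rule is independent of losers.
\end{lemma}

\begin{proof}
Let $t(E)$ be the list of records produced by a sequential rule $f$ on $E$.
No such list is a proper prefix of another.
Order the lists lexicographically, comparing the first differing records by the priority order of the common prefix.
After any common history, a move available in $E|_D$ is available in $E$ and has the same record.
Hence $t(E|_D)$ is never above $t(E)$, and the two lists are equal if $D\supseteq f(E)$.
When $|W|=k$, the last record of $t(E|_W)$ determines $E|_W$.
Ordering the elections with $k$ candidates by their lists therefore shows that $f$ is maximizing.
For the second claim, a highest committee remains highest when other committees are removed.
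\end{proof}

Our two main results are as follows.

\begin{theorem}\label{thm:losers}
Let $n>k\ge1$, and let $f$ be a rule for all ranked elections, or for all additive elections, that is independent of losers.
There is an election with $n$ voters and $k+1$ candidates in which at least $n-k$ voters strictly prefer the rejected candidate alone to the whole committee.
Consequently, the stability factor of $f$ is $k$.
\end{theorem}

\begin{theorem}\label{thm:main}
The infimum of the stability factors of maximizing rules is
\begin{enumerate}
\item[(a)] $\Theta(\min\{k,\log\log U\})$ on $U$-score elections, for $U\ge4$;
\item[(b)] $\Theta(\min\{k,\log L\})$ on $L$-level elections, for $L\ge2$;
\item[(c)] $(1+o(1))\ln L$ on $L$-level elections, as $L\to\infty$ and $k/\ln L\to\infty$.
\end{enumerate}
The same statements hold for sequential rules, and (b) and (c) also hold on unit-demand $L$-level elections.
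\end{theorem}

\section{The lower bound under independence of losers}

We identify candidates with points of a grid, one coordinate for each voter.
A \emph{selector} on a finite set $X$ assigns a $k$-element subset $F(D)\subseteq D$ to each $D\subseteq X$ with $|D|\ge k$, such that
\begin{equation}\label{eq:selector}
  F(D)\subseteq D'\subseteq D\quad\Longrightarrow\quad F(D')=F(D).
\end{equation}
A selector on a grid is \emph{order-invariant} if $F(\varphi(D))=\varphi(F(D))$ whenever $k\le|D|\le2k$ and $\varphi$ maps $D$ into the grid by applying, in each coordinate, a function that is strictly increasing on the values taken by $D$.

Write $[Q]=\{1,\ldots,Q\}$.
We use the product Ramsey theorem~\cite{grs1990}: for all positive integers $n,s,h,t$ there is $Q$ with the following property.
If the $n$-tuples $(B_1,\ldots,B_n)$ of $s$-element subsets of $[Q]$ are colored with $t$ colors, then there are $h$-element sets $H_1,\ldots,H_n\subseteq[Q]$ such that all tuples with $B_i\subseteq H_i$ for every $i$ have the same color.

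\begin{lemma}\label{lem:ramsey}
For all $n,k,M$ there is $Q$ such that every selector on $[Q]^n$ is order-invariant on some subgrid $G_1\times\cdots\times G_n$ with $|G_i|=M+1$ for all $i$.
\end{lemma}

\begin{proof}
Take $s=2k$ and $h=M+1+2k$.
Identify each product $B_1\times\cdots\times B_n$ with $[2k]^n$ by increasing maps, and color the tuple by the selector that $F$ induces on $[2k]^n$.
The number of colors depends only on $n$ and $k$.
Let $H_1,\ldots,H_n$ be given by the product Ramsey theorem, and let $G_i$ consist of the $M+1$ smallest elements of $H_i$.

Consider $D$ and $\varphi$ as in the definition, inside this subgrid.
In coordinate $i$, the sets $D$ and $\varphi(D)$ take the same number of values, at most $2k$.
Extend both value sets to size $2k$ using elements of $H_i\setminus G_i$.
In the two resulting products, each $x\in D$ and its image $\varphi(x)$ are identified with the same point of $[2k]^n$.
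The products have the same color, so $F(\varphi(D))=\varphi(F(D))$.
\end{proof}

Every $k\times(k+1)$ matrix with entries in $\{0,1\}$ has a nonzero integer vector in its kernel.
There are finitely many such matrices, so we can fix an integer $d=d(k)$ such that this vector can always be chosen with entries in $[-d,d]$.

\begin{lemma}\label{lem:few}
Let $n\ge1$ and $M\ge k$, and let $F$ be an order-invariant selector on $\{0,\ldots,M\}^n$.
Put
\[
  \Delta=\Bigl\{x\in\{0,\ldots,M\}^n:\sum_i x_i\le M\Bigr\},
  \qquad W=F(\Delta).
\]
Then at most $k$ coordinates $i$ satisfy $\max_{w\in W}w_i>kd$.
\end{lemma}

\begin{proof}
Suppose that a set $I$ of $k+1$ coordinates has this property.
For $i\in I$, the set $\{0\}\cup\{w_i:w\in W\}$ has at most $k$ gaps between consecutive elements, and their total length exceeds $kd$.
Hence there is $a_i\ge0$ such that every $w\in W$ has $w_i\le a_i$ or $w_i>a_i+d$, and the second case occurs.
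Apply the choice of $d$ to the matrix with rows $w\in W$, columns $i\in I$, and entry $1$ exactly when $w_i>a_i$.
We obtain integers $v_i\in[-d,d]$, not all zero, such that
\begin{equation}\label{eq:kernel}
  \sum_{i\in I:\,w_i>a_i}v_i=0\qquad\text{for every }w\in W.
\end{equation}

Define $w^+$ and $w^-$ by adding $v_i$ and $-v_i$, respectively, to each coordinate $i\in I$ with $w_i>a_i$.
Every changed value stays above $a_i$, and \eqref{eq:kernel} shows that the coordinate sum is unchanged.
So the sets $W^\pm=\{w^\pm:w\in W\}$ lie in $\Delta$, and \eqref{eq:selector} gives
\begin{equation}\label{eq:both}
  F(W^-\cup W)=W=F(W\cup W^+).
\end{equation}

Let $\varphi$ add $v_i$ to coordinate $i\in I$ whenever that coordinate exceeds $a_i$.
Then $\varphi(w^-)=w$ and $\varphi(w)=w^+$.
On $W^-\cup W$, the map fixes the values up to $a_i$ and translates the larger values while keeping them above $a_i$, so it is strictly increasing in each coordinate.
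Order invariance and the first equality in \eqref{eq:both} yield
\[
  F(W\cup W^+)=\varphi\bigl(F(W^-\cup W)\bigr)=W^+.
\]
However, $W^+\ne W$, because the largest value in a coordinate with $v_i\ne0$ has changed.
This contradicts the second equality in \eqref{eq:both}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:losers}]
Put $M=n(kd+1)$, take $Q$ from Lemma~\ref{lem:ramsey}, and create one candidate for each $x\in[Q]^n$.
In the ranked case, voter $i$ orders the candidates by decreasing $x_i$, with ties broken by name.
In the additive case, she gives $x$ the score $(k+1)^{x_i}$.
In either election $E$, she strictly prefers a single candidate $z$ to a set of $k$ candidates whenever $z_i$ exceeds all their $i$th coordinates.

Since $f$ is independent of losers, $F(D)=f(E|_D)$ is a selector.
Pass to the subgrid of Lemma~\ref{lem:ramsey} and relabel it as $\{0,\ldots,M\}^n$ by increasing maps.
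Let $W=F(\Delta)$, and let $z=(kd+1,\ldots,kd+1)\in\Delta$.
By Lemma~\ref{lem:few}, at least $n-k\ge1$ voters strictly prefer $\{z\}$ to $W$, so in particular $z\notin W$.
By \eqref{eq:selector}, the rule also selects $W$ from $W\cup\{z\}$, which is the required election.
Its outcome is not $\lambda$-stable for any $\lambda\le k(1-k/n)$.
Letting $n$ grow shows that the stability factor is $k$.
\end{proof}

For ranked ballots the number $n-k$ cannot be increased.
Let voters $1,\ldots,k$ choose their best remaining candidate in turn.
This rule is sequential, and it elects the first choice of each of these $k$ voters.

\section{The lower bound for maximizing rules}

The preceding proof uses a very large number of utility levels.
For maximizing rules, a direct construction gives the right dependence on that number.

\begin{theorem}\label{thm:challenge}
Let $L\ge1$, $0<\alpha<1$, and $\beta=1-(1-\alpha)^k$.
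For every $n$ and every maximizing rule for unit-demand $L$-level elections, there is an election with $k+1$ candidates in which at least
\[
  \alpha(1-\beta^L)\,n-(L+1)^k
\]
voters strictly prefer the rejected candidate alone to the committee.
The same holds for $U$-score elections with $L=\lfloor\log_2U\rfloor+1$.
\end{theorem}

\begin{proof}
A \emph{position} consists of $k$ candidates with names in $[k+1]$ and a grade in $\{0,\ldots,L\}$ from each voter for each of them.
In the unit-demand case, grades are utilities.
The first position has all grades equal to zero.

Given a position, let $m_i$ be the highest grade of voter $i$.
Partition the voters into at most $(L+1)^k$ \emph{cells} according to their $k$ grades.
In each cell $Z$ whose voters have $m_i<L$, choose $\lfloor\alpha|Z|\rfloor$ voters.
Introduce a \emph{challenger} under the unused name, with grade $m_i+1$ from each chosen voter and grade $0$ from all others.
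Apply the rule to these $k+1$ candidates.
If it rejects the challenger, stop.
Otherwise its committee is the next position, and the rejected candidate is discarded.
Each new position is strictly higher than the previous one in the order that defines the rule.
There are finitely many positions, so the process stops.

We claim that every position that occurs satisfies
\begin{equation}\label{eq:tail}
  |\{i:m_i\ge x\}|\le\beta^x n\qquad(0\le x\le L).
\end{equation}
This holds in the first position, and it always holds for $x=0$.
Consider a later position and $x\ge1$, and assume \eqref{eq:tail} for all earlier positions.
List the current candidates as $c_1,\ldots,c_k$ from oldest to newest.
Let $X_j$ be the set of voters who give a grade of at least $x$ to one of $c_1,\ldots,c_j$, with $X_0=\varnothing$.
If $c_j$ has been present from the start, then $X_j=\varnothing$.

Otherwise, consider the position that $c_j$ challenged, which contained $c_1,\ldots,c_{j-1}$.
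Let $Y$ be the set of voters whose highest grade in that position was at least $x-1$.
Then $X_{j-1}\subseteq Y$ and $|Y|\le\beta^{x-1}n$.
The set $Y\setminus X_{j-1}$ is a union of cells of that position, so at most an $\alpha$ fraction of it was chosen.
Every voter in $X_j\setminus X_{j-1}$ is a chosen voter of this set.
In both cases, therefore,
\[
  |X_j|\le(1-\alpha)|X_{j-1}|+\alpha\beta^{x-1}n.
\]
Iterating gives $|X_k|\le\bigl(1-(1-\alpha)^k\bigr)\beta^{x-1}n=\beta^xn$, which proves \eqref{eq:tail}.

In the last position, at least $(1-\beta^L)n$ voters have $m_i<L$.
Rounding loses less than one voter per cell, so at least $\alpha(1-\beta^L)n-(L+1)^k$ voters are chosen.
All of them prefer the rejected challenger to the committee.

For scores, run the same process, turning grade $0$ into score $0$ and grade $x\ge1$ into score $2^{x-1}\le U$.
A voter's positive grades in a position are distinct, since each exceeded all the grades present when it was assigned.
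Her utility for the committee is thus at most $2^{m_i}-1$.
If she is chosen, her score for the challenger is $2^{m_i}$.
\end{proof}

\section{Tightness}

We give sequential rules that match Theorem~\ref{thm:challenge}, first for scores and then for monotone utilities.

\subsection{Score ballots}

Let $U\ge2$, and put
\[
  \ell=\lceil\log_2U\rceil+1,\qquad r=5\lceil\log_2\ell\rceil,\qquad p=\frac{k}{rn}.
\]
Algorithm~\ref{alg:scores} runs the continuous version of Phragm\'en's method $r$ times.
In each run, a voter truncates her scores at one of the $\ell$ \emph{caps} $1,2,4,\ldots,2^{\ell-1}$.
She moves toward lower caps if her money tended to remain unspent, and toward higher caps otherwise.
A \emph{median} cap is one for which the caps at most it and the caps at least it each carry at least half of the total weight.

\begin{algorithm}[ht]
\caption{Repeated Phragm\'en with caps}\label{alg:scores}
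\begin{algorithmic}[1]
\STATE Every voter gives weight $1$ to every cap.
\FOR{each of $r$ epochs}
\STATE Voter $i$ takes her smallest median cap $\kappa_i$ and sets $a_i(c)=\min\{1,u_i(c)/\kappa_i\}$.
\STATE Her balance $b_i$ starts at $0$ and grows at rate $1$ for time $p$.
\STATE Whenever an unelected candidate $c$ has $\sum_i a_i(c)b_i=1$, elect it and let each voter $i$ pay $a_i(c)b_i$. Treat ties one at a time, by name.
\STATE Let $\bar b_i$ be the time average of $b_i$ over the epoch.
\STATE If $\bar b_i\ge p/5$, voter $i$ halves the weights of all caps $\kappa\ge\kappa_i$. Otherwise she halves the weights of all caps $\kappa\le\kappa_i$.
\ENDFOR
\STATE Fill the remaining seats in order of name.
\end{algorithmic}
\end{algorithm}

The voters receive $rnp=k$ units of money in total, so the epochs elect at most $k$ candidates.
The rule is sequential: candidates are ordered by the time at which they would be funded, and a pass ends the epoch.
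Each election of a candidate adds $O(\log(nU))$ bits to the common denominator of the balances, so the rule runs in polynomial time.

Fix the final committee $W$ and a nonempty set $T$, and let $R=T\setminus W$.
In a given epoch, write $a_i(D)=\sum_{c\in D}a_i(c)$, let $h_i$ be the amount that voter $i$ pays for members of $T$, and define her \emph{charge}
\[
  \chi_i=h_i+a_i(R)\,\bar b_i.
\]
The total offer $\sum_i a_i(c)b_i$ for $c\in R$ never exceeds $1$, because it rises continuously and $c$ is never elected.
Each member of $T\cap W$ receives payments of at most $1$.
Hence, in every epoch,
\begin{equation}\label{eq:charges}
  \sum_{i\in\mathcal N}\chi_i\le|T|.
\end{equation}

\begin{lemma}\label{lem:epoch}
Suppose that $u_i(T)>u_i(W)$, and let $\kappa^*$ be the smallest cap that is at least $\min\{u_i(R),U\}$.
In every epoch in which voter $i$ halves the weight of $\kappa^*$, we have $\chi_i\ge p/10$.
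\end{lemma}

\begin{proof}
Additivity gives $u_i(R)>u_i(W\setminus T)\ge0$.
Thus $u_i(R)\ge1$ and $\kappa^*<2u_i(R)$.
If $\bar b_i\ge p/5$, then $\kappa_i\le\kappa^*$.
In this case $a_i(R)\ge\min\{1,u_i(R)/\kappa_i\}\ge1/2$, and the claim follows.

Now suppose that $\bar b_i<p/5$, so that $\kappa_i\ge\kappa^*$.
For each candidate $c$ elected in this epoch, let $y_c$ be the voter's balance just before she pays for $c$.
The payment lowers $b_i^2$ by $(2a_i(c)-a_i(c)^2)y_c^2\ge a_i(c)y_c^2$.
Between payments, $b_i^2$ grows at rate $2b_i$.
Writing $y$ for her final balance, we get
\[
  y^2+\sum_c a_i(c)y_c^2\le2p\,\bar b_i.
\]
Her income satisfies $p-h_i=y+\sum_{c\notin T}a_i(c)y_c$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
  (p-h_i)^2\le\bigl(1+a_i(W\setminus T)\bigr)\cdot2p\,\bar b_i.
\end{equation}

If $\kappa_i\ge u_i(R)$, then $a_i(W\setminus T)\le u_i(W\setminus T)/\kappa_i<1$.
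By \eqref{eq:cs}, $(p-h_i)^2\le4p^2/5$, and so $h_i\ge p/10$.
If $\kappa_i<u_i(R)$, then $\kappa_i\ge\kappa^*$ forces $\kappa_i\ge U$, and no score is truncated.
Both $1$ and $a_i(W\setminus T)$ are then less than $a_i(R)$.
By \eqref{eq:cs},
\[
  p-h_i\le2\sqrt{p\,a_i(R)\,\bar b_i}\le\frac p2+2a_i(R)\,\bar b_i,
\]
which implies $\chi_i\ge p/4$.
\end{proof}

\begin{theorem}\label{thm:scores}
On $U$-score elections with $U\ge2$, Algorithm~\ref{alg:scores} returns a $\lambda$-stable committee for $\lambda=250\lceil\log_2(\lceil\log_2U\rceil+1)\rceil$.
\end{theorem}

\begin{proof}
Let $S$ be the set of voters who strictly prefer $T$ to $W$, and assume that it is nonempty.
Each epoch multiplies a voter's total weight by at most $3/4$.
If $i\in S$ halves the weight of her cap $\kappa^*$ in $e_i$ epochs, then $2^{-e_i}\le\ell(3/4)^r$.
Therefore
\[
  e_i\ge r\log_2\tfrac43-\log_2\ell>\frac{2r}5-\frac r5=\frac r5.
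\]
Summing \eqref{eq:charges} over the epochs and using Lemma~\ref{lem:epoch} gives $|S|\cdot\frac r5\cdot\frac p{10}<r|T|$.
Hence $|S|<50|T|/p=50r\,n|T|/k$.
\end{proof}

\subsection{Monotone utilities}

Fix $\theta\in(0,1)$ and put $A=\theta\ln L+2\ln(1/\theta)+1$.
The rule consists of \emph{stages}.
A stage is given a nonempty set $V$ of voters and a price $q>0$, and it extends the set $W$ elected so far.

Each $i\in V$ keeps a weight $w_i(x)$ for every level $x\in[L]$.
The weights start at $1$, except that $w_i(x)$ is set to $0$ as soon as $u_i(W)\ge x$.
Define
\[
  P_i(y)=\sum_{x>y}w_i(x),\qquad P_i=P_i(0),\qquad
  \Phi=\sum_{i\in V}P_i^\theta,\qquad
  g_i(y)=\frac{P_i^\theta-P_i(y)^\theta}{\Phi}.
\]
The number $g_i(y)\in[0,1]$ is voter $i$'s offer for reaching level $y$, and it is nondecreasing in $y$.
A nonempty set $B\subseteq\mathcal C\setminus W$ is \emph{affordable} if
\[
  \sum_{i\in V}g_i\bigl(u_i(W\cup B)\bigr)\ge q|B|.
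\]
Let $\tau$ be the number of passes made so far in the stage, and put
\[
  \sigma=\frac{\theta^2}{(1+\theta)|V|},\qquad
  z=e^{-(1-\theta)\sigma\tau},\qquad
  \Psi=\frac{\Phi}{|V|\,z^\theta}.
\]
While $\Psi>\theta^2$, the stage elects the first affordable set in a fixed order of names.
If there is none, it passes and simultaneously multiplies every $w_i(x)$ by $1-\theta g_i(x)$.
When the stage ends, it returns $V'=\{i\in V:P_i\ge z\}$.

\begin{lemma}\label{lem:stage}
A stage terminates, elects fewer than $A/q$ candidates, and returns a set with $|V'|\le\theta^2|V|$.
If $W^*$ contains all the candidates elected by the end of the stage, then for every nonempty $T$,
\begin{equation}\label{eq:stage}
  \bigl|\{i\in V\setminus V':u_i(T)>u_i(W^*)\}\bigr|
  <\frac{1+\theta}{\theta(1-\theta)^2}\,q\,|V|\,|T|.
\end{equation}
\end{lemma}

\begin{proof}
Initially $\Psi\le L^\theta$.
Electing $B$ multiplies $\Phi$, and hence $\Psi$, by
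\[
  1-\sum_{i\in V}g_i\bigl(u_i(W\cup B)\bigr)\le1-q|B|\le e^{-q|B|}.
\]
In particular, $q|B|\le1$.

Now consider a pass.
Since $w_i(x)=P_i(x-1)-P_i(x)$, the sum $\sum_xw_i(x)P_i(x)^\theta$ is a lower Riemann sum for $\int_0^{P_i}t^\theta\,dt=P_i^{1+\theta}/(1+\theta)$.
So $P_i$ decreases by
\[
  \theta\sum_xw_i(x)g_i(x)\ge\frac{\theta^2P_i^{1+\theta}}{(1+\theta)\Phi}.
\]
By concavity, $P_i^\theta$ decreases by at least $\theta^3P_i^{2\theta}/((1+\theta)\Phi)$.
Cauchy--Schwarz gives $\sum_iP_i^{2\theta}\ge\Phi^2/|V|$, so $\Phi$ decreases by at least $\theta\sigma\Phi$.
Meanwhile $z^\theta$ is multiplied by $e^{-\theta(1-\theta)\sigma}$.
A pass therefore multiplies $\Psi$ by at most $e^{-\theta^2\sigma}$, and the stage terminates.

If $s$ candidates were elected before the last elected set, then $\theta^2<L^\theta e^{-qs}$, that is, $qs<A-1$.
The last set has at most $1/q$ members, so fewer than $A/q$ candidates are elected.
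At the end, $|V'|z^\theta\le\Phi\le\theta^2|V|z^\theta$, which bounds $|V'|$.

Let $S$ be the set in \eqref{eq:stage}, and assume that it is nonempty.
For $i\in S$, the weight of level $u_i(T)$ is never set to zero, and at the end it is at most $P_i<z$.
Hence $\tau\ge1$.
Taking logarithms and using $-\ln(1-\theta g)\le\theta g/(1-\theta)$ for $g\in[0,1]$, we obtain
\[
  \sum_{\text{passes}}g_i\bigl(u_i(T)\bigr)>\frac{(1-\theta)^2\sigma\tau}{\theta}
  =\frac{\theta(1-\theta)^2\,\tau}{(1+\theta)|V|}.
\]
At each pass, the set $T\setminus W$ is nonempty and not affordable.
By monotonicity,
\[
  \sum_{i\in S}g_i\bigl(u_i(T)\bigr)\le\sum_{i\in V}g_i\bigl(u_i(W\cup T)\bigr)<q|T|.
\]
Summing this over the $\tau$ passes and comparing the two bounds proves \eqref{eq:stage}.
\end{proof}

\begin{theorem}\label{thm:levels}
For every $\theta\in(0,1)$ there is a sequential rule for $L$-level elections that returns a $\lambda$-stable committee for
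\[
  \lambda=\frac{1+\theta}{(1-\theta)^4}\left(\ln L+\frac{1+2\ln(1/\theta)}{\theta}\right).
\]
\end{theorem}

\begin{proof}
Let $V_0=\mathcal N$ and $q_0=A/((1-\theta)k)$.
For $j=0,1,\ldots$, run a stage with voters $V_j$ and price $q_0\theta^{-j}$, and let $V_{j+1}$ be the set it returns.
Since $|V_j|\le\theta^{2j}n$, some $V_j$ is empty, and we stop there.
The stages elect fewer than $\sum_{j\ge0}A\theta^j/q_0=k$ candidates.
Fill the remaining seats in order of name.
This rule is sequential, as the weights are determined by the earlier records and affordability is determined by the record of the move in question.

Every voter lies in exactly one of the sets $V_j\setminus V_{j+1}$.
By Lemma~\ref{lem:stage}, the number of voters who strictly prefer a nonempty $T$ to the committee is less than
\[
  \frac{1+\theta}{\theta(1-\theta)^2}\sum_{j\ge0}q_0\theta^{-j}\cdot\theta^{2j}n\,|T|
  =\frac{(1+\theta)A}{\theta(1-\theta)^4}\cdot\frac{n|T|}{k}.\qedhere
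\]
\end{proof}

This rule may elect several candidates in one move, and we do not claim that it is efficient.
In unit-demand elections every affordable set contains an affordable singleton, so there it can proceed one candidate at a time.

It remains to collect the bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sequential rules are maximizing by Lemma~\ref{lem:classes}.
The upper bounds follow from Theorem~\ref{thm:scores}, from Theorem~\ref{thm:levels} with $\theta=1/2$ for (b) and $\theta=(\ln L)^{-1/2}$ for (c), and from the trivial bound $k$.

Letting $n\to\infty$ in Theorem~\ref{thm:challenge} shows that every maximizing rule has stability factor at least
\begin{equation}\label{eq:lower}
  \alpha k\bigl(1-\beta^L\bigr)\ge\alpha k\bigl(1-e^{-L(1-\alpha)^k}\bigr).
\end{equation}
For (a) and (b), take $\alpha=\min\{k,\ln L\}/(2k)\le1/2$, where $L=\lfloor\log_2U\rfloor+1$ in (a).
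Then $(1-\alpha)^k\ge e^{-2\alpha k}\ge1/L$, so \eqref{eq:lower} is at least $\frac12(1-1/e)\min\{k,\ln L\}$.
For (c), put $a=\ln L-\ln\ln L$ and $\alpha=1-e^{-a/k}$.
Then $L(1-\alpha)^k=\ln L$, and \eqref{eq:lower} is at least
\[
  \Bigl(a-\frac{a^2}{2k}\Bigr)\Bigl(1-\frac1L\Bigr)=(1-o(1))\ln L.\qedhere
\]
\end{proof}

\section{Discussion and open questions}

The constant guarantee of Lin and Wang~\cite{linwang} extends to score ballots with any fixed range, and its loss as the range grows is doubly logarithmic.
It does not extend to rankings or to unrestricted monotone preferences.
A deterministic rule that answers their question, or merely achieves some constant factor there, must allow a losing candidate to change who wins.
In particular, it cannot be obtained by redefining Phragm\'en's loads, or the harmonic entropy of~\cite{becker2026}, as a function of the ballots on the candidates being evaluated.

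We leave three questions open.
First, for rules that are independent of losers but not maximizing, our lower bound needs a number of levels of Ramsey size, and we do not know whether such rules can beat $\ln L$.
Second, we have not determined the leading constant for score ballots.
Third, our lower bounds concern deterministic rules.
It would be interesting to know whether a randomized rule can always return a constant-stable committee while ensuring that no committee becomes less likely when candidates outside it withdraw.

\end{document}
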